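\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lp}{\mathscr{L}}
\newcommand{\Dd}{\mathscr{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title[Transfer functions and gain]
{Transfer functions, frequency response, and gain of time invariant
systems on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Time scale; transfer function; $L^2$ gain; $H^\infty$ norm;
generalized Laplace transform; region of uniform exponential stability}

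\begin{abstract}
We study how far the frequency response of a time invariant system on a
time scale of bounded graininess controls its $L^2$ gain. On every such
time scale we invert the generalized Laplace transform, and we show that
each bounded time invariant system is causal and is determined by a bounded
analytic transfer function. The classical identity between gain and
$H^\infty$ norm holds exactly when the upper mean of the graininess equals
its supremum. Our main result is that the two quantities are comparable,
with a constant independent of the system, provided the stability region is
bounded, has a piecewise analytic boundary without cusps, and the scalar
equations near that boundary are uniformly regressive and obey a uniform
decay estimate. This covers finite state schedulers that realize all their
cycles and satisfy a nondegeneracy condition. We give necessary and
sufficient conditions for comparability on all time scales with two step
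sizes, and for uniformly recurrent patterns of finitely many step sizes
with uniform densities.
\end{abstract}
\maketitle

\section{Introduction}

On $\R$ and on $\mathbb Z$, a stable causal time invariant system is the
same thing as a bounded analytic function, and its $L^2$ gain is the peak
of its frequency response \cite{FS}. Small gain arguments and $H^\infty$
design start from this fact. The aim of this paper is to find out what
becomes of it on a nonuniform time scale, where neither translations nor
Plancherel's theorem are available. For the time scale calculus see
\cite{BP}.

Davis, Gravagne, Jackson, and Marks \cite{DGJM} based a linear systems
theory on the generalized Laplace transform, and they ended with a test for
input-output stability in terms of the poles of the transfer function.
Poles tell us whether the gain is finite, but not how large it is. Cauchy's
formula bounds the gain by the values of the transfer function on a contour
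inside the stability region, with a constant that blows up as the contour
approaches the boundary. We ask whether the values on the boundary itself
control the gain, uniformly in the order of the system.

The following conventions are in force throughout:
\begin{itemize}
\item $\T$ is a time scale with $\min\T=0$, $\sup\T=\infty$, and
 $\mu^*:=\sup\mu<\infty$;
\item signals are complex vector valued, and $L^2=L^2(\T)$ is taken with
 respect to the Lebesgue $\Delta$-measure;
\item regressivity is assumed only where it is stated;
\item $c$ is a positive constant that may change from line to line, and
 $\lesssim$ means $\le$ up to a constant factor.
\end{itemize}

We begin with results that need nothing more. The Laplace transform can be
inverted (Theorem~\ref{inv}), and every bounded time invariant system has a
transfer function whose $H^\infty$ norm is at most the gain
(Theorem~\ref{tf}). Equality holds for all finite dimensional stable
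systems only under a rigid condition on the graininess
(Theorem~\ref{exact}).

The main result, Theorem~\ref{main}, is the reverse inequality up to a
constant. It holds for bounded regions with piecewise analytic boundary,
under the hypotheses on the scalar equations $x^\Delta=zx$ listed in
Definition~\ref{adm}. When it applies to the stability region, it
identifies the stable time invariant systems with an $H^\infty$ space
(Corollary~\ref{iso}). We then turn to finitely many step sizes, where we
verify the hypotheses for nondegenerate finite state schedulers and prove
them necessary in two classes. The answer depends on the order of the
steps: the Thue--Morse and Rudin--Shapiro patterns have the same stability
region, but only for the first does the frequency response control the
gain. We do not characterize comparability on an arbitrary time scale, and
our constant is not explicit.

Stability regions were introduced in \cite{PSW}, and their uniform version,
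which is the one relevant to gain, is studied in \cite{DKS}. Transfer
functions enter the stability radius formulas of \cite{DKSW}; these concern
constant perturbations and do not bound the gain. Inversion formulas were
known for special transforms and graininess bounded below \cite{DGJMR}, and
for isolated time scales \cite{BG}. Karpuz \cite{Ka} has a uniqueness
theorem for arbitrary graininess, but its hypothesis involves nonconstant
exponents, and he deduces injectivity of the transform for constant
graininess. The closest analogues of Theorems~\ref{tf} and~\ref{main} that
we know are the results on multipliers and power boundedness for weighted
shifts \cite{Sh}. They rest on a rotational symmetry and a diagonal
similarity that are absent here. At corners of the boundary we use
McIntosh's reduction to square functions \cite{Mc} and the
Coifman--McIntosh--Meyer theorem \cite{CMM}.

\section{Transforms}

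\subsection{Exponentials and Stability Regions}
For real $x\ge0$ let $[x]=\max\{t\in\T:t\le x\}$. The map
$f\mapsto f([\,\cdot\,])$ embeds $L^2(\T)$ isometrically in
$L^2(0,\infty)$. By Schur's test, a kernel bounded by $h(|t-s|)$, with $h$
nonincreasing, defines an operator of norm
$\lesssim h(0)+\int_0^\infty h$.

For $s\le t$ the exponential is the entire function
\[
 e_z(t,s)=e^{z|[s,t]\cap\T|}\prod_{s\le v<t}(1+\mu(v)z),\qquad
 |e_z(t,s)|\le e^{|z|(t-s)},
\]
where $|\cdot|$ applied to a set is Lebesgue measure. Since
$|1+\mu z|^2=1+2\mu\re z+\mu^2|z|^2$, whenever $\re z\ge\re w$ and
$|z|\ge|w|$ we have
\begin{equation}\label{mono}
 |e_w(t,s)|\le
 \exp\Big(-\frac{\re z-\re w}{(1+\mu^*|z|)^2}\,(t-s)\Big)|e_z(t,s)|.
\end{equation}

\begin{definition}
Let $\Lambda(z)=\limsup_{t-s\to\infty}(t-s)^{-1}\log|e_z(t,s)|$. The
\emph{stability region} is $\U=\{\Lambda<0\}$. The interior of
$\{\Lambda>0\}$ is denoted by $\Omega$. The \emph{upper mean graininess} is
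\[
 \bar\mu=\limsup_{t-s\to\infty}\frac1{t-s}\int_s^t\mu(v)\,\Delta v .
\]
\end{definition}

Thus $z\in\U$ means that $x^\Delta=zx$ is uniformly exponentially stable.
If $|e_z(t,s)|\le\frac12$ whenever $L\le t-s\le L+\mu^*$, the same holds
with $\frac34$ at nearby points, so $\U$ is open. From
$\log|1+\mu z|^2\le\mu(2\re z+\mu|z|^2)$ we get
\begin{equation}\label{disc}
 \mathcal H:=\{2\re z+\bar\mu|z|^2<0\}\subset\U\subset\{\re z<0\}.
\end{equation}
Put $W(w)=\{z:\re z>\re w,\ |z|>|w|\}$. These sets and their pairwise
intersections are connected, as one sees by rotating a point toward the
positive axis. By \eqref{mono}, $W(w)\subset\Omega$ when $w\notin\U$. Since
$w\in\overline{W(w)}$, it follows that $\Omega$ is connected and
$\overline\Omega=\C\setminus\U$.

\subsection{Inversion}
Suppose $\int_0^\infty|f(t)|/e_{x_0}(\sigma(t),0)\,\Delta t<\infty$ for
some $x_0>0$. Every $f\in L^2$ satisfies this for every $x_0>0$. The Laplace
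transform of $f$ is
\[
 F(z)=\Lp f(z)=\int_0^\infty\frac{f(t)}{e_z(\sigma(t),0)}\,\Delta t,
 \qquad\re z\ge x_0 .
\]

\begin{theorem}[Inversion and Support]\label{inv}
For every $a\in\T$,
\[
 \int_0^af(t)\,\Delta t=\lim_{\delta\downarrow0}\lim_{\epsilon\downarrow0}
 \frac1{2\pi i}\int_{\re z=x_0}F(z)e_z(a,0)\,e^{\delta z+\epsilon z^2}\,
 \frac{dz}z .
\]
In particular, $F$ determines $f$. Moreover, $f=0$ a.e.\ on $[0,a)$ if and
only if $e_z(a,0)F(z)$ is bounded for $\re z\ge x_0$ and tends to $0$ as
$z\to+\infty$.
\end{theorem}

\begin{proof}
Write $e_z(a,0)F(z)=H_a(z)+J_a(z)$, where
\[
 H_a(z)=\int_0^af(s)e_z(a,\sigma(s))\,\Delta s,\qquad
 J_a(z)=\int_a^\infty\frac{f(s)}{e_z(\sigma(s),a)}\,\Delta s .
\]
The function $H_a$ is entire and $H_a(0)=\int_0^af\,\Delta t$. Since
$\sum_{v<a}\mu(v)<\infty$, we have $H_a(z)=O(e^{\eta|z|})$ on
$\re z\le x_0$ for every $\eta>0$.

For almost every $s\ge a$ we have $\sigma(s)>a$. Then $1/e_z(\sigma(s),a)$
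is the ordinary Laplace transform of a positive random variable, namely
$|[a,\sigma(s)]\cap\T|$ plus a sum of independent exponential variables
with means $\mu(v)$. Hence $J_a(z)=\int e^{-zx}\,dm(x)$ for a measure $m$
on $(0,\infty)$ with $\int e^{-x_0x}\,d|m|<\infty$. So $J_a$ is bounded on
$\re z\ge x_0$ and tends to $0$ as $z\to+\infty$.

The contribution of $J_a$ to the contour integral is
$\int\mathcal N((\delta-x)/\sqrt{2\epsilon})\,dm(x)$, where $\mathcal N$ is
the standard normal distribution function. As $\epsilon\to0$ this tends to
$m((0,\delta))+\frac12m(\{\delta\})$, which tends to $0$ with $\delta$. For
$H_a$, the Gaussian factor lets us move the contour to the rays
$x_0+re^{\pm2\pi i/3}$. There $e^{\delta z}$ decays exponentially, so we
may let $\epsilon\to0$ and then close the contour to the left. The result
is $H_a(0)$, which proves the formula.

If $f=0$ on $[0,a)$, then $e_z(a,0)F=J_a$ has the stated properties.
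Conversely, suppose $e_z(a,0)F$ has them, and let $b\le a$. Then
$e_z(b,0)F$ has them too, and hence so does $H_b$. By the
Phragm\'en--Lindel\"of theorem $H_b$ is also bounded on $\re z\le x_0$, so
it vanishes identically. Thus $\int_0^bf\,\Delta t=0$ for all $b\le a$.
\end{proof}

\section{Time Invariance}

Since $\T$ has no translations, we define time invariance through the
derivative. Let $\Dd x=x^\Delta$, defined for those
$x(t)=\int_0^tv\,\Delta s$ with $x,v\in L^2$. The solution of
$x^\Delta=zx+u$, $x(0)=0$, is
\[
 R_zu(t)=\int_0^te_z(t,\sigma(s))u(s)\,\Delta s .
\]
For $z\in\U$ the operator $R_z$ is the bounded inverse of $\Dd-z$.

\begin{definition}
A \emph{stable time invariant system} is a bounded linear operator
$S:L^2(\T,\C^m)\to L^2(\T,\C^p)$ with $S\Dd\subset\Dd S$. Equivalently,
$SR_\lambda=R_\lambda S$ for some $\lambda\in\U$. Its \emph{gain} is
$\|S\|$.
\end{definition}

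On $[0,\infty)$ and $h\mathbb N_0$ this says that $S$ commutes with delays.
No state space model is assumed.

\begin{theorem}[Existence of the Transfer Function]\label{tf}
Every stable time invariant system $S$ is causal. There is a unique
analytic matrix function $G$ on $\Omega$ such that
$\Lp(Su)(z)=G(z)\Lp u(z)$ for $u\in L^2$ and $\re z>0$. This function
determines $S$, and $\|G(z)\|\le\|S\|$ on $\Omega$.
\end{theorem}

\begin{proof}
Let $\re z>0$. Integration by parts gives $\Lp((\Dd-z)x)(z)=0$. Conversely,
if $\Lp u(z)=0$, then
$x(t)=R_zu(t)=-\int_t^\infty u(s)/e_z(\sigma(s),t)\,\Delta s$ lies in
$L^2$, and $u=(\Dd-z)x$. Hence $Su=(\Dd-z)Sx$ and $\Lp(Su)(z)=0$. So
$\Lp(Su)(z)=G(z)\Lp u(z)$ for a unique matrix $G(z)$.

Fix $\lambda\in\U$ and let $v\in\C^m$. The input $e_\lambda(\cdot,0)v$ has
transform $v/(z-\lambda)$, so $G$ is analytic for $\re z>0$. The input
$v/\overline{e_z(\sigma(\cdot),0)}$ and the Cauchy--Schwarz inequality give
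$\|G(z)\|\le\|S\|$. Theorem~\ref{inv} now shows that $G$ determines $S$,
and that $Su$ vanishes on $[0,a)$ whenever $u$ does. This is causality.

It remains to continue $G$. Fix $w$ and $c$ with $\Lambda(w)>c>0$. There
are intervals $[s_n,b_n]$ with
$|e_w(b_n,s_n)|e^{-c(b_n-s_n)}\to\infty$. As in Pliss's lemma, let $a_n$
minimize $|e_w(t,s_n)|e^{-c(t-s_n)}$ on $[s_n,b_n]$. Then
$b_n-a_n\to\infty$, and by \eqref{mono},
\[
 |e_z(t,a_n)|\ge e^{c(t-a_n)},\qquad
 t\in[a_n,b_n],\quad z\in\overline{W(w)} .
\]
Put $\Lp_nu(z)=\int_{a_n}^{b_n}u(t)/e_z(\sigma(t),a_n)\,\Delta t$. For
$\|u\|\le1$ these functions are analytic in $W(w)$, and they are uniformly
bounded and locally equicontinuous on $\overline{W(w)}$. If $(u_n)$ is
bounded in $L^2$ and $u_n$ vanishes before $a_n$, then causality gives
\begin{equation}\label{limit}
 \Lp_n(Su_n)(z)-G(z)\Lp_nu_n(z)\to0
\end{equation}
for $z\in W(w)$ with $\re z>0$.

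Take $u_n=e_\lambda(\cdot,a_n)v$ on $[a_n,\infty)$. By the
Arzel\`a--Ascoli theorem, a subsequence of $(z-\lambda)\Lp_n(Su_n)$
converges to an extension of $Gv$ that is analytic in $W(w)$ and continuous
on its closure. By the same theorem and the identity theorem, \eqref{limit}
then holds on all of $W(w)$, for every sequence $(u_n)$ as above. For fixed
$z\in W(w)$, take $u_n=v/\overline{e_z(\sigma(\cdot),a_n)}$ on $[a_n,b_n)$.
For $v\ne0$ these inputs have norms bounded above and below, and
\eqref{limit} yields $|G(z)v|\le\|S\|\,|v|$.

The extensions for different $w$ agree, because the intersections are
connected. The sets $W(w)$ cover $\Omega\setminus(-\infty,0]$. If
$x\in\Omega$ is negative, then $\overline{W(x)}$ contains the vertical line
through $x$, so $G(x+iy)$ has the same limit as $y\to0^+$ and as $y\to0^-$.
Since $G$ is bounded, Morera's theorem continues it across the axis.
\end{proof}

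We next go from functions to systems. If $G$ is a matrix function analytic
at $\infty$, set
\begin{equation}\label{SG}
\begin{gathered}
 g(t,s)=\frac1{2\pi i}\oint G(z)e_z(t,s)\,dz,\\
 S_Gu(t)=G(\infty)u(t)+\int_0^tg(t,\sigma(s))u(s)\,\Delta s,
\end{gathered}
\end{equation}
where the contour is a large circle. For $G(z)=C(zI-A)^{-1}B+D$ we have
$g=Ce_A(t,s)B$, so $S_G$ is the zero-state response of
\[
 x^\Delta=Ax+Bu,\qquad y=Cx+Du .
\]
On each bounded time interval $R_z=\sum_kz^kR_0^{k+1}$. Hence
$S_G=\sum G_kR_0^k$ if $G=\sum G_kz^{-k}$, and so
$S_{G_1G_2}=S_{G_1}S_{G_2}$. Therefore, if $S_G$ is bounded on $L^2$, it is
a stable time invariant system. Its transfer function is $G$, since
$\Lp(R_wu)(z)=\Lp u(z)/(z-w)$ for real $z>|w|$.

We call $G$ \emph{stable rational} if it is proper rational with poles in
$\U$. Then $S_G$ is bounded, by partial fractions, and Theorem~\ref{tf}
gives
\begin{equation}\label{lower}
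 \|G\|_\infty:=\sup_{z\notin\U}\|G(z)\|\le\|S_G\| .
\end{equation}

\section{Gain}

\subsection{Exact Case}
We first decide when \eqref{lower} is always an equality.

\begin{theorem}[Equality of Gain and $H^\infty$ Norm]\label{exact}
We have $\|S_G\|=\|G\|_\infty$ for every stable rational $G$ if and only if
$\bar\mu=\mu^*$.
\end{theorem}

\begin{proof}
Let $h=\bar\mu$ and $\phi(z)=(1-z)/(1+(h+1)z)$. Then $|\phi|\le1$ exactly
on the complement of the set $\mathcal H$ in \eqref{disc}. Integrating
$(|x|^2)^\Delta$ gives $2\re\langle\Dd x,x\rangle=-\int\mu|x^\Delta|^2$,
and so
\[
 \|x+(h+1)\Dd x\|^2-\|x-\Dd x\|^2
 =(h+2)\int_0^\infty(h-\mu)|x^\Delta|^2\,\Delta t .
\]
Suppose $\mu(t_0)>h$. Let $x$ vanish up to $t_0$, equal $1$ at
$\sigma(t_0)$, and then decrease linearly to $0$ over a long interval. The
right side is negative, so $\|S_\phi\|>1\ge\|\phi\|_\infty$.

Suppose instead that $\mu^*=h$. Then $S_\phi$ is a contraction. For nonreal
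$z$, the function $\mu^{-1}\log|1+\mu z|$, read as $\re z$ at $\mu=0$, is
Lipschitz in $\mu\in[0,h]$. There are long intervals on which the mean of
$h-\mu$ is arbitrarily small, so $\Lambda(z)\ge h^{-1}\log|1+hz|$. As $\U$
is open, $\U=\mathcal H$. The matrix form of von Neumann's inequality
\cite{SNF}, applied to $S_\phi$ and $G\circ\phi^{-1}$, gives
$\|S_G\|\le\|G\|_\infty$.
\end{proof}

\subsection{General Case}
Equality thus fails as soon as two step sizes alternate, and we look for an
estimate up to a constant.

\begin{definition}\label{adm}
A bounded open set $K\subset\C$ with boundary $\Gamma$ is \emph{admissible}
if the following hold.
\begin{itemize}
\item[(A1)] $K$ is a finite union of Jordan domains with disjoint closures.
 The set $\Gamma$ consists of finitely many compact regular real analytic
 arcs, which meet only at their endpoints (the \emph{vertices}), at
 interior angles in $(0,\pi]$.
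\item[(A2)] $\inf\{|1+\mu(t)z|:t\in\T,\ z\in\Gamma\}>0$.
\item[(A3)] There are $M,\alpha>0$ such that, for all $z\in\overline K$ in
 a neighborhood of $\Gamma$,
 \[
  |e_z(t,s)|\le Me^{-\alpha\dist(z,\Gamma)(t-s)},\qquad s\le t .
 \]
\end{itemize}
We write $E=(\C\cup\{\infty\})\setminus\overline K$.
\end{definition}

If $\Gamma$ consists of closed analytic curves, (A3) is equivalent to the
bound $|e_z(t,s)|\le M$ on $\Gamma$ alone. Indeed, that bound extends to
$K$, and by \eqref{mono} each component contains a disc on which
$|e_z(t,s)|\le Me^{-c(t-s)}$. The two constants theorem and Hopf's lemma
then give (A3).

\begin{theorem}[Frequency Response Bounds the Gain]\label{main}
Let $K$ be admissible. There is a constant $\kappa$, depending only on $\T$
and $K$, such that
\[
 \|S_G\|\le\kappa\sup_{z\in E}\|G(z)\|
\]
for every bounded analytic matrix function $G$ on $E$, of any size.
\end{theorem}

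The proof needs three lemmas. The idea is to extend the causal kernel to
all pairs of times by cutting off $\log|e_z|$. The extended kernel factors
through a Fourier transform in the variable $\log|e_z|$, and its anticausal
part is small because $G$ is analytic.

Assume $\sup_E\|G\|\le1$, and write $L=t-s$. By (A2), near $\Gamma$ the
function
\[
 \tau_z(t,s)=\partial_z\log e_z(t,s)=\int_s^t\frac{\Delta v}{1+\mu(v)z}
\]
and each of its $z$-derivatives are $O(L)$. By (A1), there is $r_0>0$, and
for each $z\in\Gamma$ a unit complex number $\omega$, such that
$z+r\omega\in K$ and $\dist(z+r\omega,\Gamma)\ge cr$ for $0<r\le r_0$. We
apply (A3) at $z+r\omega$ for a small fixed $r$ and expand
$\log|e_{z+r\omega}|$ to second order. This gives
\begin{equation}\label{drift}
 \re\big(\omega\tau_z(t,s)\big)\le-cL+O\big(\log M-\log|e_z(t,s)|\big),
 \qquad z\in\Gamma .
\end{equation}

Parametrize an arc by a map $\gamma$ that is conformal near $[0,1]$,
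oriented so that $\gamma(\xi+i\eta)\in E$ for $0\le\xi\le1$ and
$0<\eta\le\eta_0$. On the arc, $G$ denotes its boundary values. A
\emph{$\delta$-bump} is a smooth function $a$ with $|a^{(k)}|\le\delta^{-k}$
for $k\le4$, supported in an interval $J\subset[\delta,1-\delta]$ of length
at most $4\delta$.

\begin{lemma}\label{osc}
Let $\beta\in C^4(\R)$ vanish on $(-\infty,-\rho_0]$, and let $a$ be a
$\delta$-bump. For $s\le t$,
\[
 \Big\|\int_0^1G(\gamma(\xi))\,a(\xi)\,
 \frac{\beta(\log|e_{\gamma(\xi)}(t,s)|)}{e_{\gamma(\xi)}(t,s)}\,d\xi\Big\|
 \lesssim\frac{\delta}{(1+\delta L)^2},
\]
with a constant depending only on $\T$, $K$, and $\beta$.
\end{lemma}

\begin{proof}
The integrand is bounded, so we may assume that $\delta L$ is large. Let
$\varphi(\zeta)=\log e_{\gamma(\zeta)}(t,s)$, let $\rho=\re\varphi$ on
$[0,1]$, and let $r=\min(\delta,L^{-1/2})$. Then
$|\varphi^{(k)}|\lesssim L$ for $k\ge1$, and $\rho\le\log M$.

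Consider $\xi\in J$ with $\rho(\xi)\ge-\rho_0$. Taylor's formula gives
\[
 \log M\ge\rho(\xi\pm r)\ge-\rho_0\pm r\rho'(\xi)-O(Lr^2),
\]
so $|\rho'(\xi)|\lesssim1/r$. Also
$|\rho^{(k)}|\lesssim L\le r^{-k}$ for $2\le k\le4$. Thus
$b=a\cdot(\beta\circ\rho)$ is supported on such points, and
$|b^{(k)}|\lesssim r^{-k}$ for $k\le4$.

At these points, \eqref{drift} says that $\re\varphi$ has derivative at
most $-cL$ in a direction pointing into $\eta\le0$. Its tangential
derivative is $O(1/r)$, and $1/r\le L/\sqrt{\delta L}$. Hence
$\partial_\eta\re\varphi(\xi)\ge cL$. After decreasing $\eta_0$, we have
\[
 |e^{-\varphi(\xi+i\eta)}|\lesssim e^{-cL\eta},\qquad0\le\eta\le\eta_0 .
\]
Now use the almost analytic extension
\[
 \tilde b(\xi+i\eta)=\sum_{k=0}^3b^{(k)}(\xi)\frac{(i\eta)^k}{k!},\qquad
 \bar\partial\tilde b=\tfrac1{12}b^{(4)}(\xi)(i\eta)^3 .
\]
The function $(G\circ\gamma)e^{-\varphi}$ is analytic for $\eta>0$. Stokes'
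theorem on $[0,1]\times[0,\eta_0]$ bounds our integral by a constant times
\[
 \delta r^{-4}\int_0^{\eta_0}\eta^3e^{-cL\eta}\,d\eta+\delta r^{-3}e^{-cL}
 \lesssim\delta(rL)^{-4}\le\delta(\delta L)^{-2}.\qedhere
\]
\end{proof}

By Schur's test, a kernel obeying the bound of Lemma~\ref{osc} defines an
operator whose norm is bounded independently of $\delta$.

\begin{lemma}\label{bump}
Let $a\ge0$ be a $\delta$-bump, and let $b$ be smooth with
$|b^{(k)}|\le\delta^{-k}$ on $J$ for $k\le4$. The operator with kernel
\[
 \int_0^1G(\gamma(\xi))a(\xi)b(\xi)e_{\gamma(\xi)}(t,\sigma(s))\,d\xi
 \quad\text{for }s<t,
\]
and $0$ for $s\ge t$, has norm $\lesssim1$, uniformly in $\delta$.
\end{lemma}

\begin{proof}
With $z=\gamma(\xi)$, write $e_z(t,0)=e^{\rho_t}\theta_t$, where $\rho_t$
is real and $|\theta_t|=1$. Let $q_s=1/(1+\mu(s)z)$. Choose a smooth $\chi$
equal to $1$ on $(-\infty,\log M]$ and to $0$ on $[\log M+1,\infty)$. Then
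$e^x\chi(x)=\int k(y)e^{ixy}\,dy$ for a Schwartz function $k$. For all
$s,t\in\T$ define
\[
 N(t,s)=\int_0^1G\,a\,b\,q_s\,\theta_t\overline{\theta_s}\,
 e^{\rho_t-\rho_s}\chi(\rho_t-\rho_s)\,d\xi .
\]
For $s<t$ this is the given kernel, since $\rho_t-\rho_s\le\log M$. For
$s\ge t$, Lemma~\ref{osc} applies with $s$ and $t$ interchanged, with
$\beta(x)=\chi(-x)$, and with a bounded multiple of $abq_s$ as the bump. So
the part $s\ge t$ is a bounded operator, and it suffices to bound $N$.

For compactly supported $u,v\in L^2$, put
\[
 U(\xi,y)=\int q_s\overline{\theta_s}e^{-iy\rho_s}u(s)\,\Delta s,\qquad
 V(\xi,y)=\int\overline{\theta_t}e^{-iy\rho_t}v(t)\,\Delta t .
\]
Then
\begin{equation}\label{factor}
 \langle Nu,v\rangle=\int_\R\int_0^1ab\,k(y)\,\langle GU,V\rangle\,d\xi\,dy .
\end{equation}
Let $\varpi(y)=|(e^{1+iy}-1)/(1+iy)|^6$. It is comparable to
$(1+y^2)^{-3}$, so $|k|\lesssim\varpi$. The even function
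$\beta_0(x)=\int\varpi(y)e^{ixy}\,dy$ is of class $C^4$. It is also
compactly supported, being a multiple of the convolution of three copies of
$e^x\mathbf 1_{[0,1]}$ and three of its reflection. The quadratic form
$\iint a\varpi|U|^2$ has the Hermitian kernel
\[
 \int_0^1a\,q_s\overline{q_{s'}}\;\overline{\theta_s}\theta_{s'}\,
 \beta_0(\rho_s-\rho_{s'})\,d\xi .
\]
For $s'\le s$ we have
$\overline{\theta_s}\theta_{s'}=e^{\rho_s-\rho_{s'}}/e_z(s,s')$. So
Lemma~\ref{osc} applies with $G=1$ and $\beta(x)=e^x\beta_0(x)$. The same
argument works for $V$, and Schur's test gives
\begin{equation}\label{gram}
 \iint a\varpi|U|^2\,d\xi\,dy\lesssim\|u\|^2,\qquad
 \iint a\varpi|V|^2\,d\xi\,dy\lesssim\|v\|^2 .
\end{equation}
The Cauchy--Schwarz inequality in \eqref{factor} completes the proof.
\end{proof}

If $\Gamma$ consists of closed analytic curves, finitely many bumps on
overlapping arcs cover it, and Theorem~\ref{main} already follows. At a
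corner infinitely many are needed. To add them we use the following form of
the Coifman--McIntosh--Meyer theorem.

\begin{theorem}[\cite{CMM}; see {\cite[Theorem 1.1]{AAM}}]\label{cmm}
Let $Z:\R\to\C$ be Lipschitz with $\re Z'\ge c>0$, and let
$T=(Z')^{-1}d/dx$ on $L^2(\R)$. Then
\[
 \int_0^\infty\|rT(r^2-T^2)^{-1}f\|^2\,\frac{dr}r\lesssim\|f\|^2,
\]
with a constant depending only on $c$ and $\|Z'\|_\infty$.
\end{theorem}

The kernel of $(r+T)^{-1}$ is $e^{-rw}Z'(y)$ for $y<x$, where
$w=Z(x)-Z(y)$. So $(r-T)(r+T)^{-1}$ is uniformly bounded, and the same
estimate holds for $rT(r+T)^{-2}$. Dropping the factor $Z'(y)$, we obtain
it for the kernels
\begin{equation}\label{model}
 r(1-rw)e^{-rw}\mathbf 1_{y<x}.
\end{equation}
Replacing $Z(x)$ by $-Z(-x)$, we obtain it for their adjoints.

\begin{lemma}\label{square}
Let $z_0$ be a vertex with direction $\omega$, and let
\[
 \psi_r(z)=\frac{r\omega(z-z_0)}{(z-z_0-r\omega)^2}.
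\]
If $r_0$ is small, then
$\int_0^{r_0}(\|S_{\psi_r}u\|^2+\|S_{\psi_r}^*u\|^2)\,dr/r\lesssim\|u\|^2$.
\end{lemma}

\begin{proof}
Put $\lambda=z_0+r\omega$. The kernel of $S_{\psi_r}$ is
\[
 k_r(t,s)=r\omega\,e_\lambda(t,\sigma(s))
 \big(1+r\omega\tau_\lambda(t,\sigma(s))\big),\qquad s<t .
\]
We have both $|e_\lambda(t,s)|\le Me^{-crL}$ and
$|e_\lambda(t,s)|\le|e_{z_0}(t,s)|e^{O(rL)}$. A weighted geometric mean of
these bounds gives, for some $\epsilon>0$,
\begin{equation}\label{size}
 |k_r(t,s)|\lesssim re^{-crL}|e_{z_0}(t,s)|^\epsilon .
\end{equation}
Divide $\T$ into the consecutive, possibly empty, intervals
\[
 I_n=\Big\{t:n\le\max_{v\le t}\big(-\log|e_{z_0}(v,0)|\big)<n+1\Big\},
 \qquad n\ge0 .
\]
By (A3), $|e_{z_0}(t,0)|$ is comparable to $e^{-n}$ on $I_n$. We work in
$L^2(0,\infty)$, with $t=[x]$ and $s=[y]$, so that $x-y=L+O(1)$.

If $s\in I_m$ and $t\in I_n$ with $m<n$, then \eqref{size} gives
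\[
 \Big(\int_0^{r_0}|k_r(t,s)|^2\,\frac{dr}r\Big)^{1/2}
 \lesssim\frac{e^{-\epsilon(n-m)}}{x-y}.
\]
By Minkowski's and Hilbert's inequalities, this block and its adjoint
satisfy the required estimate with norm $\lesssim e^{-\epsilon(n-m)}$. We
can sum over $n-m$. It remains to bound the diagonal blocks uniformly in
$n$.

Define $Z_0$ on $\R$ by $Z_0'(x)=-\omega/(1+\mu([x])z_0)$ when $x\ge0$ and
$[x]\in I_n$, and by $Z_0'=1$ elsewhere. By \eqref{drift},
\[
 \re(Z_0(x)-Z_0(y))\ge c(x-y)-O(1),\qquad y<x .
\]
Let $Z$ be the moving average of $Z_0$ over a sufficiently large fixed
length. Then $\re Z'\ge c$, $|Z'|\lesssim1$, and $|Z-Z_0|\lesssim1$, all
uniformly in $n$. For $s<t$ in $I_n$, with $w=Z(x)-Z(y)$, Taylor's formula
gives
\begin{gather*}
 e_\lambda(t,\sigma(s))=e_{z_0}(t,\sigma(s))\,e^{-rw+O(r+r^2L)},\\
 r\omega\tau_\lambda(t,\sigma(s))=-rw+O(r+r^2L).
\end{gather*}
For small $r_0$ it follows that
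\[
 k_r(t,s)=\omega\,e_{z_0}(t,\sigma(s))
 \big(r(1-rw)e^{-rw}+O(r^2e^{-cr(x-y)})\big).
\]
On $I_n$, the factor $e_{z_0}(t,\sigma(s))$ is a bounded function of $t$
times a bounded function of $s$. The error term has operator norm $O(r)$.
So has the part of \eqref{model} where $[x]=[y]$, which is absent from
$k_r$. Both errors are square integrable against $dr/r$. The main term is
\eqref{model}, which Theorem~\ref{cmm} controls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Cauchy's theorem we may integrate over $\Gamma$ in \eqref{SG}. On each
arc take a dyadic partition of unity made of bounded multiples of
nonnegative $\delta$-bumps. We choose it with boundedly many bumps for each
$\delta=2^{-j}$, each at distance comparable to $\delta$ from the nearer
endpoint. For a proper scalar rational function $f$ with poles in $K$,
Lemma~\ref{bump} gives
\begin{equation}\label{sum}
 \|S_{fG}\|\lesssim|f(\infty)|+\sum_J\epsilon_J(f),\qquad
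 \epsilon_J(f)=\max_{k\le4}\,\sup_J\delta^k|(f\circ\gamma)^{(k)}| .
\end{equation}
For a fixed $f$ that vanishes at all vertices, $\epsilon_J(f)\lesssim\delta$
and the sum converges.

Lagrange interpolation in the variable $1/(z-\lambda_0)$, with
$\lambda_0\in K$, writes $1$ as a finite sum of proper rational functions
$p$ with poles in $K$, each of which vanishes at all vertices but one. It
suffices to bound $S_{pG}$ for one such $p$, with exceptional vertex $z_0$.

On $\Gamma$, the quantity $|z-z_0-r\omega|$ is comparable to $|z-z_0|+r$.
Hence $\epsilon_J(p\psi_r)\lesssim r\delta/(r+\delta)^2$ for bumps near
$z_0$, and $\epsilon_J(p\psi_r)\lesssim\delta$ for the others. By
\eqref{sum},
\begin{equation}\label{unif}
 \sup_{0<r\le r_0}\|S_{p\psi_rG}\|\lesssim1 .
\end{equation}
Let $b_r=(z-z_0)/(z-z_0-r\omega)$, so that
$r\partial_rb_r=\psi_r=b_r(b_r-1)$. The polynomial
$Q(b)=30\int_0^bv^2(v-1)^2\,dv$ satisfies $Q(0)=0$, $Q(1)=1$, and
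$r\partial_rQ(b_r)=30\psi_r^3$. Therefore
\[
 1=Q(b_{r_0})-30\int_0^{r_0}\psi_r^3\,\frac{dr}r,
\]
uniformly on a large circle. For compactly supported $u$ and $v$ this gives
\[
 \langle S_{pG}u,v\rangle=\langle S_{pQ(b_{r_0})G}\,u,v\rangle
 -30\int_0^{r_0}\langle S_{p\psi_rG}S_{\psi_r}u,S_{\psi_r}^*v\rangle\,
 \frac{dr}r .
\]
The function $pQ(b_{r_0})$ vanishes at every vertex, so the first term is
$O(\|u\|\|v\|)$ by \eqref{sum}. The second is $O(\|u\|\|v\|)$ by
\eqref{unif}, Lemma~\ref{square}, and the Cauchy--Schwarz inequality. No
constant depends on the size of $G$.
\end{proof}

We call the time scale $\T$ \emph{admissible} if $K=\U$ is admissible and
$E\setminus\Omega$ is finite. Isolated singularities of bounded analytic
functions are removable, so Theorems~\ref{tf} and~\ref{main} combine as
follows.

\begin{corollary}[Characterization of Stable Systems]\label{iso}
If $\T$ is admissible, then $G\mapsto S_G$ is a multiplicative bijection
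from the bounded analytic matrix functions on $E$ onto the stable time
invariant systems, and
\[
 \|G\|_\infty\le\|S_G\|\le\kappa\|G\|_\infty .
\]
\end{corollary}

Some restriction is needed in Theorem~\ref{main} for unbounded regions,
even on periodic time scales.

\begin{example}
Let $\T=\bigcup_{k\ge0}[2k,2k+1]$, so that $\U=\{|e^z(1+z)|<1\}$. For large
$r$ the disc $|z+r|\le r/2$ lies in $\U$, so $G=r/(z+r)$ has
$\|G\|_\infty\le2$. The unit input supported at $t=1$ produces the output
$re^{-r(t-2)}$ on $[2,3]$. Hence $\|S_G\|\ge c\sqrt r$.
\end{example}

The decay rate in (A3) is forced by first order systems. The proof is the
usual Datko--Perron argument.

\begin{lemma}\label{rate}
For $z$ in a bounded subset of $\U$, we have $\Lambda(z)\le-c/(1+\|R_z\|)$.
\end{lemma}

\begin{proof}
Let $\epsilon=c/(1+\|R_z\|)$ with $c$ small. Let $x=e_z(\cdot,s)$ on
$[s,\infty)$ and $x=0$ before $s$, and let $\phi=e_\epsilon(\cdot,s)$. The
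product rule gives $(\phi-1)x=R_z(\epsilon(1+\mu z)\phi x)$. So
$\|(\phi-1)x\|\le\frac12\|\phi x\|$ on each bounded interval $[s,t)$. Hence
$\|\phi x\|\le2\|x\|$, which is bounded in $s$. Since $|\phi x|$ grows at a
bounded exponential rate, it is also bounded pointwise, uniformly in $s$.
Finally, $\phi(t)\ge e^{c\epsilon(t-s)}$ by \eqref{mono}.
\end{proof}

\section{Finitely Many Step Sizes}

We now suppose that $\T$ is discrete, with steps taken from
$0<h_1<\dots<h_d$. Let $N=N(s,t)$ be the vector that counts the steps of
each size between $s$ and $t$, and let $n=\sum N_j$. Put
$\ell_j(z)=\log|1+h_jz|$, so that $\log|e_z(t,s)|=N\cdot\ell(z)$. For a
probability vector $\nu$, let $P_\nu=\sum_{\nu_j>0}\nu_j\ell_j$. We call
$\nu$ a \emph{density} of $\T$ if it is a limit of $N/n$ along intervals
with $n\to\infty$.

\subsection{Sufficient Conditions}

\begin{theorem}[Admissibility Test]\label{poly}
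Let $\nu^1,\dots,\nu^k$ be probability vectors, and let
$P=\max_iP_{\nu^i}$. Suppose that
\begin{itemize}
\item[(a)] the vectors $N(s,t)$ stay within a bounded distance of the
 convex cone spanned by the $\nu^i$;
\item[(b)] wherever $P>0$, we have $P_\nu>0$ for some density $\nu$;
\item[(c)] if $x<0$ and $P(x)=0$, then $x$ is none of the points $-1/h_j$,
 and those $P_{\nu^i}$ that vanish at $x$ have nonzero derivatives of one
 sign there.
\end{itemize}
Then $\U=\{P<0\}$ and $\T$ is admissible. Condition {\rm(c)} always holds
if $h_d<2h_1$.
\end{theorem}

\begin{proof}
Off the points $-1/h_j$, condition (a) gives, locally uniformly,
\begin{equation}\label{cone}
 \log|e_z(t,s)|\le nP(z)+O(1).
\end{equation}
So off these points, $P<0$ implies $\Lambda<0$, and by (b), $P>0$ implies
$\Lambda>0$. At the points themselves $P\ne0$ by (c). Such a point lies in
$\U$ if $P<0$, by the maximum principle, and outside $\U$ if $P>0$, since
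$\U$ is open.

At each zero $z_0$ of $P$ there is a direction in which all the
$P_{\nu^i}$ that vanish at $z_0$ have negative derivative. For nonreal
$z_0$ the direction is vertical, since $\partial_yP_\nu(x+iy)$ has the sign
of $y$. For $z_0=0$ it is $-1$, and for negative $z_0$ it is given by (c).
There are no positive zeros.

Near $z_0$, in rotated coordinates, $\{P<0\}$ is therefore the region below
the minimum of finitely many analytic graphs. Two such graphs either
coincide or meet in isolated points. Hence $\Gamma=\{P=0\}$ is locally a
pair of analytic arcs meeting at an interior angle in $(0,\pi]$. On the
inner side $P\le-c\dist(\cdot,\Gamma)$, and on the outer side $P>0$. It
follows that $\U=\{P<0\}$ and that $E\setminus\Omega$ is finite.

The set $\Gamma$ is compact, so it is a finite union of disjoint Jordan
curves. Since $P$ is subharmonic, it is negative inside each of them. This
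proves (A1). Condition (A2) follows from (c), and (A3) from \eqref{cone}.

Finally, let $h_d<2h_1$. Then every $\ell_j$ is negative on $[-1/h_1,0)$
and has negative derivative on $(-\infty,-1/h_1)$, which gives (c).
\end{proof}

\begin{example}[Finite state schedulers]
Suppose the steps are the edge labels along an infinite walk in a finite
directed graph. Suppose also that the walk goes around each simple cycle
arbitrarily many times in succession, as an irreducible Markov chain does
almost surely. Every finite walk decomposes into simple cycles and a simple
path. So (a) and (b) hold with the normalized count vectors of the simple
cycles, and Corollary~\ref{iso} applies whenever (c) holds.

For instance, let a clock of period $3$ deliver each tick one unit early,
independently with probability $\frac12$, unless the previous tick was
early. The steps then come in blocks $(3)$ and $(2,4)$, and almost surely
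\[
 \U=\{|1+3z|<1\}\cap\{|(1+2z)(1+4z)|<1\}.
\]
The only negative zero of $P$ is $-2/3$, and (c) holds there. The boundary
has corners at $(-3\pm i\sqrt7)/8$, so the corner estimate is needed even
in this simple case.
\end{example}

\subsection{Necessary Conditions}
We consider two classes of time scales.
\begin{itemize}
\item[(I)] $d=2$ and $p=\limsup_{n\to\infty}N_2/n<1$. We put $\nu=(1-p,p)$.
\item[(II)] Every step size occurs, the step sequence is uniformly
 recurrent (each block that occurs recurs with bounded gaps), and
 $N/n\to\nu$ uniformly as $n\to\infty$.
\end{itemize}
If $d=2$ and $p=1$, then $\bar\mu=\mu^*$ and Theorem~\ref{exact} applies.
So all time scales with two step sizes are accounted for.

\begin{theorem}[Characterization of Comparability]\label{iff}
In either class, $\U=\{P_\nu<0\}$, and the following are equivalent.
\begin{itemize}
\item[(i)] $\T$ is admissible.
\item[(ii)] $\|S_G\|\lesssim\|G\|_\infty$ for all scalar stable rational
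 $G$.
\item[(iii)] $P_\nu$ has no critical point on $\{P_\nu=0\}$. In addition,
 $N_2-pn$ is bounded above in class {\rm(I)}, and $N-n\nu$ is bounded in
 class {\rm(II)}.
\end{itemize}
\end{theorem}

\begin{proof}
For $d=2$, note that
\begin{equation}\label{nest}
 \ell_1(z)\ge0\ \text{ and }\ z\ne0\quad\Longrightarrow\quad\ell_2(z)>0 .
\end{equation}
In both classes, the points $-1/h_j$ lie in $\{P_\nu<0\}$. Since $\nu$ is a
density, $P_\nu\ge0$ implies $\Lambda\ge0$. Conversely, $P_\nu<0$ implies
$P_{\nu'}<0$ for every density $\nu'$. This is trivial in class (II). In
class (I) it holds because $\ell_1<0$ by \eqref{nest}, and $\nu'$ is a
convex combination of $\nu$ and $(1,0)$. Using the maximum principle at the
points $-1/h_j$, we obtain $\U=\{P_\nu<0\}$.

Corollary~\ref{iso} shows that (i) implies (ii). That (iii) implies (i) is
Theorem~\ref{poly} with $\nu^1=\nu$ and, in class (I), $\nu^2=(1,0)$. In
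that class, \eqref{nest} supplies (b) and reduces (c) to the condition on
$P_\nu$.

Now assume (ii). Fix $w>0$, and let $0<s\le t$. Choose integers $n_j$ with
$n\nu_j<n_j\le n\nu_j+1$, and set
\[
 \Pi(z)=\prod_j(1+h_jz)^{n_j},\qquad
 G(z)=\frac{1/\Pi(z)-1/\Pi(w)}{z-w}.
\]
Then $G$ is stable rational. On $\partial\U$ we have $|\Pi|\ge c$ and
$|z-w|\ge w$, and also $\Pi(w)\ge1$. So $\|G\|_\infty\lesssim1/w$. Since
$\deg\Pi>n$, formula \eqref{SG} gives $g(t,s)=-e_w(t,s)/\Pi(w)$. An input
supported at the predecessor of $s$ shows that $h_1|g(t,s)|\le\|S_G\|$.
Taking logarithms, we find a constant $M_w$ such that, for all intervals,
\begin{equation}\label{onesided}
 (N-n\nu)\cdot\ell(w)\le M_w .
\end{equation}
In class (I) the left side is $(N_2-pn)(\ell_2(w)-\ell_1(w))$, so $N_2-pn$
is bounded above.

In class (II) the left side of \eqref{onesided} is additive over adjacent
intervals and is $o(n)$. Suppose it were less than $-M_w-1$ on some block.
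A long interval contains at least $cn$ disjoint copies of that block, and
each intervening piece contributes at most $M_w$. The total is then at most
$-cn+M_w$, a contradiction. So $(N-n\nu)\cdot\ell(w)$ is bounded. The
vectors $\ell(w)$, $w>0$, span $\R^d$, and hence $N-n\nu$ is bounded.

Finally, suppose $z_0$ is a critical zero of the harmonic function $P_\nu$.
Its Taylor expansion yields a ray $z=z_0+r\omega$ on which, for small $r$,
we have $0<-P_\nu(z)\lesssim r^2$ and $\dist(z,\C\setminus\U)\ge cr$. By
(ii), $\|R_z\|\lesssim1/r$, so $\Lambda(z)\le-cr$ by Lemma~\ref{rate}. But
$\Lambda(z)\ge P_\nu(z)/\sum\nu_jh_j\ge-O(r^2)$, a contradiction.
\end{proof}

In class (II) the same conditions also give a Parseval inequality. Let
$H_0^2(E)$ be the Hardy space of $E$, consisting of the functions that
vanish at $\infty$, with the norm of $L^2(\Gamma)$.

\begin{corollary}[Paley--Wiener Theorem]
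If $\T$ is in class {\rm(II)} and satisfies the conditions of
Theorem~\ref{iff}, then $\Lp$ is an isomorphism of $L^2(\T)$ onto
$H^2_0(E)$. Its inverse is
\[
 f(t)=\frac1{2\pi i}\int_\Gamma F(z)e_z(t,0)\,dz .
\]
\end{corollary}

\begin{proof}
Here $\Gamma$ consists of closed analytic curves, so finitely many bumps on
overlapping arcs cover it. By (iii), $\rho_t=\log|e_z(t,0)|$ is uniformly
bounded on $\Gamma$. Hence $e^{\pm\rho_t}=\int k_\pm(y)e^{-iy\rho_t}\,dy$
for Schwartz functions $k_\pm$. By \eqref{gram} and the Cauchy--Schwarz
inequality, both $\Lp$ and $v\mapsto\int v(t)\overline{e_z(t,0)}\,\Delta t$
are bounded from $L^2(\T)$ to $L^2(\Gamma)$. By duality, the proposed
inverse is bounded.

Finitely supported signals have transforms in $H_0^2(E)$. By residues,
\[
 \frac1{2\pi i}\int_\Gamma\frac{e_z(t,0)}{e_z(\sigma(s),0)}\,dz
 =\frac{\delta_{ts}}{\mu(s)},
\]
so the formula defines a left inverse of $\Lp$. This left inverse is
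injective on $H_0^2(E)$, because the functions $e_z(t,0)$ span the
polynomials. Hence $\Lp$ is onto.
\end{proof}

\begin{example}
Let $h_1<h_2<2h_1$, and arrange the two steps according to the Thue--Morse
sequence or the Rudin--Shapiro sequence. Both time scales are in class (II)
with $\nu=(\frac12,\frac12)$. They have the same stability region
\[
 \U=\{|(1+h_1z)(1+h_2z)|<1\},
\]
whose boundary carries no critical point. They therefore have the same
stable rational transfer functions, with the same $H^\infty$ norms.

For the Thue--Morse sequence $|N_2-n/2|\le1$, so gain and $H^\infty$ norm
are comparable and the Paley--Wiener theorem holds. For the Rudin--Shapiro
sequence, $|N_1-N_2|=2^k$ on the first $4^k$ steps. By Theorem~\ref{iff},
that time scale carries stable single-input, single-output systems of
$H^\infty$ norm $1$ and arbitrarily large gain.
\end{example}

\end{document}
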